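\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\SOS}{\mathrm{SOS}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Cumulating noisy input-state data of polynomial systems\\ at a data-independent cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summing sample-wise noise bounds into one inequality makes data-driven dissipativity tests small, but it can make them arbitrarily conservative. We study sums whose weights depend on the state and the input, for discrete-time polynomial systems with Euclidean noise bounds and full-rank data. For dynamics spanned by all monomials of degree at most $d$ in $N$ variables, we prove that sum of squares (SOS) weights of degree at most $2k$ exist which lose no more than an inflation of the noise bounds by any prescribed factor above $\sqrt{1+\rho_k}$, where $\rho_k=\binom{N+k+d}{N}/\binom{N+k}{N}$. Hence, degree $2Nd$ gives the factor two for any number and location of samples, and for all supply rates and common storage functions at once. In the worst case over the data, the bound is exact for constant weights and in the limit $k\to\infty$, where it equals $\sqrt2$. For all $k$, the ratio $\rho_k$ is optimal up to the factor $\min\{2^N,4^d\}$.
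\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{issipativity} \cite{Willems} yields stability and performance guarantees for feedback interconnections from coarse information on their components. If only noisy measurements of a system are available, then the property can be guaranteed by verifying it for all systems that explain the data. The size and the accuracy of such a test both depend on how the noise is described.

For linear systems, a single cumulative noise bound leads to linear matrix inequalities whose size is independent of the number of samples \cite{vWCM,Koch,vWCRT}. For polynomial systems, Martin and Allg\"ower \cite{MA} give two tests. The first bounds the noise of each sample separately and needs one SOS multiplier per sample. The second cumulates the samples, which \cite[Sec.~V]{MA} interprets as forcing all multipliers to be equal. It is much cheaper, but data can harm it: in the first example of \cite{MA}, the bound on the $\ell_2$-gain grows from $17.1$ to $74.7$ when three samples are added. The Frobenius-norm model of \cite{Huang} tightens the cumulative description, but still covers sample-wise bounds by an equally weighted sum. In \cite{Bisoffi} and \cite[Prop.~8]{MA2}, constant weights are optimized to obtain an outer ellipsoid of the unknown coefficients. We show below that even the best constant weights can cost a factor $\sqrt{1+\ell}$ in the noise level, where $\ell$ is the number of monomials. We are not aware of a way to cumulate the samples with a loss known to be bounded independently of both $\ell$ and the data.

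The multipliers in \cite[Cor.~9]{MA}, however, may vary with the state and the input. This suggests the question of this paper. \emph{How much is lost if the samples are cumulated once and for all, before a supply rate is given, with weights that are polynomials of fixed degree in the state and the input?} We measure the loss by the factor by which the noise bounds must be inflated to explain every transition that the cumulated inequality admits.

Theorem~\ref{ThmMain} bounds this factor by any number above $\sqrt{1+\rho}$, where $\rho$ is a ratio of dimensions of two polynomial spaces and does not depend on the data. As the degree grows, the bound decreases from $\sqrt{1+\ell}$ to $\sqrt2$. Theorem~\ref{ThmLower} shows that both values are exact in the worst case, and gives lower bounds in between. We also obtain an SOS test for dissipativity that contains neither the individual samples nor the unknown coefficients. The weights are constructed in finitely many steps, but each step involves a non-convex search, so that we claim their existence and not their efficient computation.

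Several ingredients are classical. For constant weights, our result is a variant of John's theorem \cite{John}, compare \cite[Sec.~3.7]{Boyd}, and we use volume-reducing rank-one updates as in \cite{Fogel,Khachiyan}. Weights that depend on the evaluation point are common in local regression \cite{Lancaster,Roll}. Barvinok \cite{Barvinok} applies John's theorem on a symmetric tensor power to approximate a norm by a root of a polynomial. In our setting, this would give an inequality of high degree in the successor state instead of a weighting of the samples. We apply the volume argument to the operator that multiplies polynomials by the unknown dynamics. This operator is linear in the unknown coefficients, and the volume is bounded from below by Gurvits' capacity inequality \cite{Gurvits}.

\section{Preliminaries}

This section fixes the notation and defines the loss of a cumulation.

\subsection{Notation and SOS polynomials}

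We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and the Frobenius norm, $M^\dagger$ for the pseudoinverse, and $e_j$ for the unit vectors. $\R[\xi]$ and $\SOS[\xi]$ are the real polynomials in $\xi$ and the sums of their squares. For $\zeta\in\R^\nu$, the vector $\zeta^{[d]}$ collects the scaled monomials $\sqrt{d!/\alpha!}\,\zeta^\alpha$ with $\alpha_1+\dots+\alpha_\nu=d$, so that $|\zeta^{[d]}|=|\zeta|^d$.

\begin{prop}[Putinar \cite{Putinar}]\label{PropPutinar}
For $c_1,\dots,c_J\in\R[\xi]$, let $\mathcal M=\{s_0-\sum_js_jc_j: s_0,\dots,s_J\in\SOS[\xi]\}$ contain $R-|\xi|^2$ for some $R\in\R$. Then $\mathcal M$ contains every polynomial that is positive on $\{\xi:c_j(\xi)\le0\ \forall j\}$.
\end{prop}

\subsection{Problem setup}

Let $\xi=(x,u)\in\R^n\times\R^m=\R^N$ and consider
\begin{equation}\label{System}
x(t+1)=A_*z(\xi(t))
\end{equation}
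with known $z\in\R[\xi]^\ell$ and unknown $A_*\in\R^{n\times\ell}$. The system is dissipative on $\PP\subseteq\R^N$ for the supply rate $s$ if a continuous storage function $\lambda:\R^n\to\R_{\geq0}$ satisfies
\begin{equation}\label{Dissi}
\lambda(y)-\lambda(x)\le s(\xi)
\end{equation}
for all $\xi\in\PP$ and $y=A_*z(\xi)$. We are given samples $(\tilde\xi_i,\tilde y_i)$, $i=1,\dots,D$, where $\tilde y_i$ is the measured successor state, and we abbreviate $\tilde z_i=z(\tilde\xi_i)$.

\begin{assu}[Data]\label{AssData}
The vectors $\tilde z_1,\dots,\tilde z_D$ span $\R^\ell$, and $|\tilde y_i-A_*\tilde z_i|\le\epsilon_i$ with known $\epsilon_i>0$ for all $i$.
\end{assu}

Let $\delta_i(A)=|\tilde y_i-A\tilde z_i|^2-\epsilon_i^2$. If the noise bounds are inflated by $\kappa\ge1$, then the feasible coefficients and the feasible successors of $\xi$ are
\begin{align*}
\Sigma_\kappa&=\{A\in\R^{n\times\ell}:|\tilde y_i-A\tilde z_i|\le\kappa\epsilon_i,\ i=1,\dots,D\},\\
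\cR_\kappa(\xi)&=\{Az(\xi):A\in\Sigma_\kappa\}.
\end{align*}
Both sets are convex and compact, and $\Sigma_1$ is the set $\Sigma_{\text{SB}}$ of \cite{MA}.

\begin{defn}[Tight weights]\label{DefTight}
For weights $w_1,\dots,w_D:\PP\to\R_{\ge0}$, let
\begin{equation*}
\cR^w(\xi)=\Big\{Az(\xi):A\in\R^{n\times\ell},\ \sum_{i=1}^Dw_i(\xi)\delta_i(A)\le0\Big\}.
\end{equation*}
The weights are $\kappa$-tight on $\PP$ if $\cR^w(\xi)\subseteq\cR_\kappa(\xi)$ for all $\xi\in\PP$.
\end{defn}

Cumulating with weights amounts to choosing the multipliers in \cite[Thm.~8]{MA} as $t_i=w_it$ with a single free multiplier $t$. Since $\cR_1(\xi)\subseteq\cR^w(\xi)$, checking \eqref{Dissi} for all $y\in\cR^w(\xi)$ is always sound. For $\kappa$-tight weights, the check succeeds whenever $\lambda$ is a common storage function of the systems in $\Sigma_\kappa$.

No weaker notion gives this guarantee for all supply rates and all subsets of $\PP$. Indeed, if $y\in\cR^w(\xi)\setminus\cR_\kappa(\xi)$, then some ball contains $\cR_\kappa(\xi)$ but not $y$. The squared distance to its center is a common storage function on $\{\xi\}$ for a suitable constant supply rate, and it fails the check.

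Equal weights admit no data-independent $\kappa$. For example, let $n=1$, $z=u$, $\tilde y_i=0$, and $\epsilon_i=1$, with one sample at $u=1$ and $D-1$ samples at $u=0$. Then equal weights give $\cR^w=\cR_{\sqrt D}$.

\section{Cumulation with state-dependent weights}\label{SecMain}

In this section, we construct tight weights as quadratic forms in a polynomial vector $v$. The following definition states what we require of $v$.

\begin{defn}[Balanced lifting]\label{DefLift}
A balanced lifting of $\hat z\in\R[\xi]^{\hat\ell}$ with ratio $\rho$ consists of $v\in\R[\xi]^h$, $\bar v\in\R[\xi]^{\bar h}$, and $M_1,\dots,M_{\hat\ell}\in\R^{\bar h\times h}$ such that
\begin{equation}\label{Lift}
M_j^T\bar v=\hat z_jv,\quad \sum_jM_jM_j^T=I,\quad\sum_jM_j^TM_j=\rho I,
\end{equation}
and $v(\xi)\ne0$ whenever $\hat z(\xi)\neq0$.
\end{defn}

Thus, $M_j$ represents the multiplication by the entry $\hat z_j$. Note that \eqref{Lift} implies $\rho=\bar h/h$ and $|\bar v|=|\hat z||v|$.

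\begin{lem}\label{LemLift}
Let $\zeta\in\R[\xi]^\nu$, $d\ge1$, and $k\ge0$. Then $\hat z=\zeta^{[d]}$ has a balanced lifting with $v=\zeta^{[k]}$, $\bar v=\zeta^{[k+d]}$, and
\begin{equation*}
\rho=\binom{\nu-1+k+d}{\nu-1}\Big/\binom{\nu-1+k}{\nu-1}.
\end{equation*}
Moreover, the Kronecker product of balanced liftings of $\hat z$ and $\hat z'$ is a balanced lifting of $\hat z\otimes\hat z'$, and the ratios multiply.
\end{lem}
\begin{proof}
For multi-indices $\alpha$ of degree $d$ and $\beta$ of degree $k$, let
\begin{equation*}
M_\alpha e_\beta=\binom{\alpha+\beta}{\alpha}^{1/2}\binom{k+d}{d}^{-1/2}e_{\alpha+\beta},
\end{equation*}
where $\binom{\alpha+\beta}{\alpha}=\prod_j\binom{\alpha_j+\beta_j}{\alpha_j}$. Then the first identity in \eqref{Lift} holds, and both sums in \eqref{Lift} are diagonal. The second identity is Vandermonde's identity $\sum_\alpha\binom{\gamma}{\alpha}=\binom{k+d}{d}$ for $\gamma$ of degree $k+d$. Furthermore, $\sum_\alpha\binom{\alpha+\beta}{\alpha}$ is the coefficient of $t^d$ in $\prod_j(1-t)^{-\beta_j-1}=(1-t)^{-k-\nu}$, which is independent of $\beta$. This gives the third identity, and $\rho=\bar h/h$ follows by taking traces. Finally, $\hat z\ne0$ implies $\zeta\ne0$ and hence $v\ne0$. All conditions of Definition~\ref{DefLift} are preserved by Kronecker products.
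\end{proof}

We use the balance through the capacity inequality for doubly stochastic operators \cite{Gurvits}. For completeness, we prove the rectangular version that we need.

\begin{lem}\label{LemCap}
A balanced lifting satisfies for all $G\succ0$
\begin{equation*}
\det\Big(\sum_jM_j^TGM_j\Big)\ge\rho^h(\det G)^{1/\rho}.
\end{equation*}
\end{lem}
\begin{proof}
Let $(\mu_a,f_a)$ and $(\mu_b',f_b')$ be orthonormal eigenpairs of $G$ and of $\sum_jM_j^TGM_j$, and let $\pi_{ab}=\sum_j(f_a^TM_jf'_b)^2$. Then $\mu_b'=\sum_a\pi_{ab}\mu_a$, and \eqref{Lift} gives $\sum_a\pi_{ab}=\rho$ and $\sum_b\pi_{ab}=1$. By concavity, $\log\mu_b'\ge\log\rho+\rho^{-1}\sum_a\pi_{ab}\log\mu_a$. Summing over $b$ yields the claim.
\end{proof}

The next lemma concerns a single point. It shows that, if a ball of successors is not explained by the inflated noise bounds, then the data imply a virtual sample $(y,\epsilon)$ that cuts this ball. The proof uses Lagrangian duality, similar to the relaxed Chebyshev center \cite{Eldar}.

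\begin{lem}\label{LemCut}
Let $\Sigma_1\neq\emptyset$, $\epsilon_i>0$, and $\kappa^2=(1+\rho)(1+\eta)$ with $\rho,\eta>0$. Let $z\in\R^\ell\setminus\{0\}$, and suppose that the closed ball with center $y_0\in\R^n$ and radius $\omega$ is not contained in $\{Az:A\in\Sigma_\kappa\}$. Then there exist $t_1,\dots,t_D\ge0$, $y\in\R^n$, and $\epsilon\ge0$ with
\begin{align}
|Az-y|^2-\epsilon^2&\le\sum_it_i\delta_i(A)\quad\forall A\in\R^{n\times\ell},\label{Virtual}\\
(1+\eta)\epsilon^2&\le|y-y_0|^2+\omega^2/\rho.\label{Deep}
\end{align}
\end{lem}
\begin{proof}
On the non-empty affine set of pairs $(A,a)\in\R^{n\times\ell}\times\R^\ell$ with $Az=y_0$ and $a^Tz=\omega/\sqrt\rho$, consider the convex functions
\begin{equation*}
F_i(A,a)=|\tilde y_i-A\tilde z_i|^2+(a^T\tilde z_i)^2-(1+\eta)\epsilon_i^2.
\end{equation*}
Suppose that all $F_i$ are negative at some pair. For $|e|\le1$, the matrix $A+\sqrt\rho\,ea^T$ maps $z$ to $y_0+\omega e$. By the Cauchy--Schwarz inequality, its $i$-th residual is at most
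\begin{equation*}
|\tilde y_i-A\tilde z_i|+\sqrt\rho\,|a^T\tilde z_i|\le\sqrt{1+\rho}\sqrt{1+\eta}\,\epsilon_i=\kappa\epsilon_i.
\end{equation*}
This contradicts the hypothesis. By the theorem of alternatives for convex inequalities \cite[Thm.~21.1]{Rockafellar}, there are therefore $t_i\ge0$, not all zero, with $\sum_it_iF_i\ge0$ on the affine set.

Let $H=\sum_it_i\tilde z_i\tilde z_i^T$ and $T=\sum_it_i\epsilon_i^2>0$. Let $A_t$ minimize $\sum_it_i|\tilde y_i-A\tilde z_i|^2$ over all $A$, with minimum $J$. Then $0\le J\le T$ because $\Sigma_1\ne\emptyset$, and
\begin{equation}\label{LS}
\sum_it_i\delta_i(A)=J-T+\tr\big((A-A_t)H(A-A_t)^T\big).
\end{equation}
Set $y=A_tz$ and $\mu=\inf\{a^THa:a^Tz=1\}$. For every $b\in\R$, the infimum of $a^THa$ subject to $a^Tz=b$ is $\mu b^2$. Applying this to $a$ and to each row of $A-A_t$, we obtain from $\inf\sum_it_iF_i\ge0$ that
\begin{equation*}
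\mu\big(|y-y_0|^2+\omega^2/\rho\big)\ge(1+\eta)T-J.
\end{equation*}
The right-hand side is positive and at least $(1+\eta)(T-J)$. Hence, $\mu>0$, and \eqref{Deep} holds with $\epsilon^2=(T-J)/\mu$. Moreover, \eqref{LS} is at least $\mu(|Az-y|^2-\epsilon^2)$ for every $A$. Dividing the $t_i$ by $\mu$ gives \eqref{Virtual}.
\end{proof}

We can now state the main result. The vector $\hat z$ may be larger than $z$, which allows for systems in which some monomials are known to be absent.

\begin{thm}\label{ThmMain}
Let Assumption~\ref{AssData} hold. Suppose that $z=\Lambda\hat z$ for a constant matrix $\Lambda$, that $|\hat z|\le L|z|$ on $\PP$ for some $L$, and that $\hat z$ has a balanced lifting with ratio $\rho$. Then, for every $\kappa>\sqrt{1+\rho}$, there exist matrices $G\succ0$, $S\succ0$, $C_1,\dots,C_n$, and $W_1,\dots,W_D\succeq0$ such that the polynomials
\begin{gather*}
w_i=v^TS^{-1}W_iS^{-1}v,\quad\sigma=v^TS^{-1}v,\quad g=\bar v^TG^{-1}\bar v,\\
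c=(\bar v^TC_rS^{-1}v)_{r=1}^n,\qquad q(\xi,y)=|\sigma y-c|^2-\sigma g
\end{gather*}
have the following properties. For all $\xi$ and $A$,
\begin{equation}\label{Cert}
q(\xi,Az(\xi))\le g(\xi)\sum_{i=1}^Dw_i(\xi)\delta_i(A).
\end{equation}
For all $\xi\in\PP$ with $z(\xi)\ne0$, the ball $\cB(\xi)=\{y:q(\xi,y)\le0\}$ satisfies
\begin{equation}\label{Sandwich}
\cR_1(\xi)\subseteq\cR^w(\xi)\subseteq\cB(\xi)\subseteq\cR_\kappa(\xi).
\end{equation}
In particular, the SOS weights $w_i$ are $\kappa$-tight on $\PP$.
\end{thm}
\begin{proof}
If $z(\xi)=0$, then $\cR^w(\xi)=\cR_\kappa(\xi)=\{0\}$. Otherwise, $\sigma(\xi)$ and $g(\xi)$ are positive, and $\cB(\xi)$ has center $y_0=c/\sigma$ and radius $\omega=\sqrt{g/\sigma}$. Thus, it suffices to prove \eqref{Cert} and the last inclusion in \eqref{Sandwich}.

In Steps~1--3, we assume that $z=\hat z$ and that some $A_0$ satisfies $\delta_i(A_0)<0$ for all $i$. These steps use that the $\tilde z_i$ span $\R^\ell$, but not that they are values of $z$.

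\emph{Step 1 (Certified forms).} Let $M(A)$ be the tuple of the $n$ matrices $M_{(r)}(A)=\sum_jA_{rj}M_j$. By \eqref{Lift},
\begin{equation}\label{Mult}
M_{(r)}(A)^T\bar v=(Az)_r\,v.
\end{equation}
For tuples $X$ of $n$ matrices in $\R^{\bar h\times h}$, consider forms
\begin{equation}\label{Form}
Q(X)=\sum_{r=1}^n(X_r-C_r)^TG(X_r-C_r)-S
\end{equation}
with $G\succ0$ and $S=S^T$. We call $Q$ certified if there exist $W_i\succeq0$ with
\begin{equation}\label{Certified}
Q(M(A))\preceq\sum_i\delta_i(A)W_i\quad\forall A\in\R^{n\times\ell}.
\end{equation}
Such a form exists. Indeed, the least squares estimate $A_{\rm ls}$ satisfies $\sum_i\delta_i(A)\ge\mu\|A-A_{\rm ls}\|_F^2-\sum_i\epsilon_i^2$ for some $\mu>0$. Moreover, $\|\sum_ja_jM_j\|_2\le|a|$ because $[M_1\ \cdots\ M_\ell]$ has orthonormal rows. Hence, $G=I$, $C_r=M_{(r)}(A_{\rm ls})$, $S=\mu^{-1}\sum_i\epsilon_i^2I$, and $W_i=\mu^{-1}I$ satisfy \eqref{Certified}.

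\emph{Step 2 (Properties of certified forms).} Fix $\beta>0$ such that $A_0\pm\beta e_1e_j^T\in\Sigma_1$ for all $j$. A certified form satisfies $Q(M(A))\preceq0$ on $\Sigma_1$. Averaging over the two signs gives $Q(M(A_0))+\beta^2M_j^TGM_j\preceq0$. Since $Q(M(A_0))\succeq-S$, averaging over $j$ yields
\begin{equation*}
S\succeq\frac{\beta^2}{\ell}\sum_jM_j^TGM_j\succ0.
\end{equation*}
By Lemma~\ref{LemCap}, every certified form therefore satisfies
\begin{equation}\label{Potential}
\Phi(Q):=\rho\log\det S-\log\det G\ge\bar h\log(\rho\beta^2/\ell).
\end{equation}

Every certified form also satisfies \eqref{Cert}. To see this, let $p=S^{-1}v$ and $Y_r=M_{(r)}(A)-C_r$. Then \eqref{Certified} gives
\begin{equation*}
\sum_r(Y_rp)^TG(Y_rp)-\sigma\le\sum_iw_i\delta_i(A).
\end{equation*}
We multiply by $g$ and use $g\,(Y_rp)^TG(Y_rp)\ge(\bar v^TY_rp)^2$. Since $\bar v^TY_rp=\sigma(Az)_r-c_r$ by \eqref{Mult}, this is \eqref{Cert}.

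\emph{Step 3 (Descent).} Write $\kappa^2=(1+\rho)(1+\eta)$ with $\eta>0$. Let $Q$ be certified, and suppose that $\cB(\xi)\not\subseteq\cR_\kappa(\xi)$ at some $\xi$ with $z(\xi)\ne0$. In this step, all polynomials are evaluated at this $\xi$. Take $t_i$, $y$, and $\epsilon$ from Lemma~\ref{LemCut}, set $\tau=\eta/g$, and define
\begin{align*}
Q_+(X)={}&Q(X)-\tau\epsilon^2vv^T\\
&+\tau\sum_r(X_r^T\bar v-y_rv)(X_r^T\bar v-y_rv)^T.
\end{align*}
By \eqref{Mult}, the added terms equal $\tau(|Az-y|^2-\epsilon^2)vv^T$ at $X=M(A)$. By \eqref{Virtual}, $Q_+$ thus satisfies \eqref{Certified} with $W_i+\tau t_ivv^T$. With $b_r=y_rv-C_r^T\bar v$, completing the square shows that $Q_+$ has the form \eqref{Form} with
\begin{gather*}
G_+=G+\tau\bar v\bar v^T,\qquad C_{r,+}=C_r+\tau G_+^{-1}\bar vb_r^T,\\
S_+=S+\tau\epsilon^2vv^T-\frac{\tau}{1+\eta}\sum_rb_rb_r^T,
\end{gather*}
where we used $\bar v^TG_+^{-1}\bar v=g/(1+\eta)$. Hence, $Q_+$ is certified, $S_+\succ0$ by Step~2, and $\det G_+=(1+\eta)\det G$.

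Next, represent $S^{-1/2}S_+S^{-1/2}$ in an orthonormal basis with first vector $S^{-1/2}v/\sqrt\sigma$. All diagonal entries except the first are at most one. Since $v^TS^{-1}b_r=\sigma(y-y_0)_r$, the first entry is
\begin{align*}
1+\tau\sigma\Big(\epsilon^2-\frac{|y-y_0|^2}{1+\eta}\Big)&\le1+\frac{\tau\sigma\omega^2}{\rho(1+\eta)}\\
&=1+\frac{\eta}{\rho(1+\eta)}
\end{align*}
by \eqref{Deep}. By Hadamard's inequality, this number bounds $\det S_+/\det S$. Consequently,
\begin{equation}\label{Decrease}
\Phi(Q_+)-\Phi(Q)\le\frac{\eta}{1+\eta}-\log(1+\eta)<0.
\end{equation}
This bound depends only on $\eta$. By \eqref{Potential}, the update can be repeated only finitely often, and the last form satisfies $\cB(\xi)\subseteq\cR_\kappa(\xi)$ whenever $z(\xi)\ne0$.

\emph{Step 4 (General case).} Choose $\kappa'>\sqrt{1+\rho}$ and $\theta>1$ with $\theta\kappa'<\kappa$. By Assumption~\ref{AssData}, $\Lambda$ has full row rank. Let the columns of $K$ be an orthonormal basis of $\ker\Lambda$. We define auxiliary data for a matrix $\hat A\in\R^{n\times\hat\ell}$. They consist of the regressors $\Lambda^\dagger\tilde z_i$ with successors $\tilde y_i$ and bounds $\theta\epsilon_i$, and of the columns of $K$ with successor $0$ and a bound $\epsilon_0>0$ fixed below. These regressors span $\R^{\hat\ell}$.

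At $\hat A=A\Lambda$, the auxiliary constraint functions are smaller than $\delta_i(A)$ in the first group and equal $-\epsilon_0^2$ in the second. Hence, $A_*\Lambda$ is strictly feasible, and Steps~1--3 apply to $\hat z$ and $\kappa'$. Evaluating their inequality \eqref{Cert} at $\hat A=A\Lambda$ and dropping the non-positive terms gives \eqref{Cert} for the original data.

Finally, let $\xi\in\PP$, $z(\xi)\ne0$, and $y\in\cB(\xi)$. Then $y=\hat A\hat z$ for some $\hat A$ that meets the auxiliary bounds inflated by $\kappa'$. Since $I=\Lambda^\dagger\Lambda+KK^T$, we have $y=Az+e$ with $A=\hat A\Lambda^\dagger\in\Sigma_{\theta\kappa'}$ and
\begin{equation*}
|e|=|\hat AKK^T\hat z|\le\kappa'\epsilon_0\hat\ell^{1/2}L|z|.
\end{equation*}
The matrix $A+ez^T/|z|^2$ maps $z$ to $y$, and its residuals are at most $\theta\kappa'\epsilon_i+\kappa'\epsilon_0\hat\ell^{1/2}L|\tilde z_i|$. We fix $\epsilon_0$ so small that this is at most $\kappa\epsilon_i$ for all $i$. This choice is independent of $\xi$ and gives $y\in\cR_\kappa(\xi)$.
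\end{proof}

Together with Lemma~\ref{LemLift}, Theorem~\ref{ThmMain} provides explicit degrees. For $d\ge1$, let
\begin{equation}\label{Rho}
\rho_k=\frac{\binom{N+k+d}{N}}{\binom{N+k}{N}}=\prod_{j=1}^N\Big(1+\frac{d}{k+j}\Big).
\end{equation}

\begin{coro}\label{CorDegree}
Under Assumption~\ref{AssData}, there exist SOS weights that are $\kappa$-tight on $\PP$ in each of the following cases.
\begin{itemize}
\item[(a)] $z$ and $\PP$ are arbitrary and $\kappa^2>1+\frac{\ell+k}{k+1}$. The weights are forms of degree $2k$ in $z$.
\item[(b)] $z$ consists of monomials of degree at most $d$ and contains $1$, either $z$ contains all these monomials or $\PP$ is bounded, and $\kappa^2>1+\rho_k$. The weights have degree at most $2k$.
\item[(c)] $z$ consists of monomials of degrees $1,\dots,d$ and contains $\xi_1,\dots,\xi_N$, either $z$ contains all these monomials or $\PP$ is bounded, and $\kappa^2>1+\exp(2N/k)$ with $k\ge1$. The weights have degree at most $2kd$.
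\end{itemize}
In particular, $\kappa=2$ is achieved with degree $2Nd$ in case (b) and with degree $4Nd$ in case (c).
\end{coro}
\begin{proof}
For (a), take $\hat z=\zeta=z$. For (b), take $\hat z=(1,\xi)^{[d]}$ and $v=(1,\xi)^{[k]}$. For (c), take $\hat z=\xi\otimes(1,\xi)^{[d-1]}$ and $v=\xi^{[k]}\otimes(1,\xi)^{[k(d-1)]}$, omitting the second factors if $d=1$. By Lemma~\ref{LemLift}, the ratio in (c) is at most $(1+N/k)(1+1/k)^N\le\exp(2N/k)$.

If $z$ contains all monomials in question, then $\hat z$ is a linear function of $z$, so $|\hat z|\le L|z|$ everywhere. For bounded $\PP$, this inequality follows from $|z|\ge1$ in (b) and from $|z|\ge|\xi|$ in (c). Finally, $k=Nd$ in (b) and $k=2N$ in (c) give $\rho\le\exp(1)<3$.
\end{proof}

Case (c) covers systems with an equilibrium at the origin. Since \eqref{Sandwich} contains no additive error, the ball $\cB(\xi)$ shrinks to a point as $\xi\to0$, as needed for $\ell_2$-gains.

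\begin{rmk}\label{RmkCompute}
Every iterate of Step~3 satisfies \eqref{Cert} and can be used for verification. The number of updates is bounded by \eqref{Potential} and \eqref{Decrease}. For a given $\xi$, the alternative in the proof of Lemma~\ref{LemCut} is a convex problem, whereas the search for $\xi$ is non-convex. We also stress that $\kappa$ refers to the noise level. It does not bound the ratio of the diameters of $\cB(\xi)$ and $\cR_1(\xi)$, nor a ratio of gains.
\end{rmk}

\section{Dissipativity verification from one cumulated inequality}

We next use the polynomial $q$ in place of the data. Its degree is independent of $D$, and it is quadratic in the successor state. Where $z\ne0$, it describes the model
\begin{equation*}
y=\frac{c+\Delta\,(G^{-1/2}\bar v\otimes S^{-1/2}v)}{\sigma},\qquad\|\Delta\|_2\le1,
\end{equation*}
with a single unstructured uncertainty block, as for cumulatively bounded noise.

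Let $\PP=\{\xi:p_j(\xi)\le0,\ j=1,\dots,n_p\}$ with $p_j\in\R[\xi]$. Since $q(\xi,\cdot)$ vanishes identically where $z(\xi)=0$ in $\PP$, we add the coarse bound $q_0(\xi,y)=|y|^2-\bar a^2|z(\xi)|^2\le0$, where $\bar a$ is any upper bound of $\|A\|_2$ on $\Sigma_1$.

\begin{coro}\label{CorSOS}
In the setting of Theorem~\ref{ThmMain}, let $s\in\R[\xi]$ and $\lambda\in\SOS[x]$.
\begin{itemize}
\item[(i)] System \eqref{System} is dissipative on $\PP$ with storage function $\lambda$ if there exist $\tau,\tau_0,s_j\in\SOS[\xi,y]$ with
\begin{equation}\label{Test}
\begin{split}
s(\xi)+\lambda(x)-\lambda(y)+\tau q+\tau_0q_0\qquad\\
+\sum\nolimits_js_jp_j\in\SOS[\xi,y].
\end{split}
\end{equation}
\item[(ii)] Let $\lambda$ be a storage function of all systems in $\Sigma_\kappa$. Then \eqref{Dissi} holds for all $(\xi,y)$ with $\xi\in\PP$, $q\le0$, and $q_0\le0$. If, in addition, $p_1=|\xi|^2-R$ for some $R>0$, then \eqref{Test} is feasible for the supply rate $s+\vartheta$ with any constant $\vartheta>0$.
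\end{itemize}
\end{coro}
\begin{proof}
For $y=A_*z(\xi)$, we have $q_0\le0$ and, by \eqref{Cert}, $q\le0$. This proves (i).

For (ii), let $\xi\in\PP$, $q\le0$, and $q_0\le0$. Then $y\in\cR_\kappa(\xi)$, by \eqref{Sandwich} if $z(\xi)\ne0$ and because $y=0$ otherwise. Hence, \eqref{Dissi} holds. Proposition~\ref{PropPutinar} for the single constraint $p_1$ represents $R'-\bar a^2|z|^2$ if $R'$ is large. Subtracting $p_1$ and $q_0$ shows that the set $\mathcal M$ of the constraints $q,q_0,p_j$ contains $R+R'-|\xi|^2-|y|^2$. Thus, Proposition~\ref{PropPutinar} applies to $s+\vartheta+\lambda(x)-\lambda(y)$.
\end{proof}

Condition \eqref{Test} has $N+n$ variables and two multipliers for the data, compared to $N+n\ell$ variables and $D$ multipliers in \cite[Thm.~8]{MA}. The offset $\vartheta$ is needed only for Proposition~\ref{PropPutinar}. We do not bound the degrees of the multipliers that this proposition provides.

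\section{Comparison with the best possible weights}

In this section, we show how far the factor $\sqrt{1+\rho}$ could be improved. The data sets below consist of individual transitions and need not stem from one trajectory.

\begin{thm}\label{ThmLower}
Let the entries of $z$ be linearly independent and let $\PP$ have non-empty interior. In each of the following cases, there exist data satisfying Assumption~\ref{AssData} for which all $\kappa$-tight weights of the stated class have $\kappa\ge\sqrt{1+\gamma^2}$.
\begin{itemize}
\item[(a)] The weights are arbitrary, and $\gamma^2=1$.
\item[(b)] The weights are $v^TW_iv$ with $W_i\succeq0$ and any map $v:\PP\to\R^h$, and $\gamma^2=\ell/h$.
\item[(c)] $z$ consists of all monomials of degree at most $d$, $\PP=\R^N$, the weights are SOS of degree at most $2k$, and
\begin{equation*}
\gamma^2=\rho_k/\min\{(1+k/d)^N,\,2^N,\,4^d\}.
\end{equation*}
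\end{itemize}
\end{thm}
\begin{proof}
All cases use the following data with $A_*=0$. Take points $\xi^1,\dots,\xi^J\in\PP$ at which $z$ spans $\R^\ell$, and numbers $\vartheta_i>0$. At each $\xi^i$, place two samples with successors $\pm\vartheta_ie_1$ and noise bound $\vartheta_i\sqrt{1+\gamma^2}$. Let $\bar w_i$ be the sum of their two weights. We claim that $\kappa\ge\sqrt{1+\gamma^2}$ if, for some $j$, a linear combination $\varphi$ of the entries of $z$ satisfies
\begin{equation}\label{Witness}
\varphi(\xi^j)=\vartheta_j,\quad\sum_i\bar w_i(\xi^j)\big(\gamma^2\varphi(\xi^i)^2-\vartheta_i^2\big)\le0.
\end{equation}
Indeed, define $A_\pm$ by $A_\pm z=\pm\gamma^2\varphi e_1$. For both samples at $\xi^i$,
\begin{equation*}
\delta(A_+)+\delta(A_-)=2\gamma^2\big(\gamma^2\varphi(\xi^i)^2-\vartheta_i^2\big).
\end{equation*}
By \eqref{Witness}, one of the points $\pm\gamma^2\vartheta_je_1$ thus lies in $\cR^w(\xi^j)$. Its distance to one of the measured successors at $\xi^j$ is $(1+\gamma^2)\vartheta_j$. Tightness requires this to be at most $\kappa\vartheta_j\sqrt{1+\gamma^2}$, which proves the claim.

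For (a) and (b), take $J=\ell$ and $\vartheta_i=1$, and let $\varphi$ equal one at $\xi^j$ and zero at the other points. Then \eqref{Witness} reads $\gamma^2\bar w_j(\xi^j)\le\sum_i\bar w_i(\xi^j)$, which is trivial for $\gamma=1$. In case (b), we use a trace argument known from quantum state discrimination \cite{Nayak}. Write $\bar w_i=v^T\bar W_iv$ and $\bar W=\sum_i\bar W_i$. Since $\sum_i\tr(\bar W^\dagger\bar W_i)\le h$, some $j$ has $\tr(\bar W^\dagger\bar W_j)\le h/\ell$. As the range of $\bar W_j$ lies in that of $\bar W$, this implies $\bar W_j\preceq(h/\ell)\bar W$, and hence \eqref{Witness}.

For (c), case (b) with $h=\binom{N+k}{N}$ gives
\begin{equation*}
\frac\ell h=\rho_k\prod_{j=1}^N\frac{d+j}{k+d+j}\ge\frac{\rho_k}{(1+k/d)^N}.
\end{equation*}
This also gives $\rho_k/2^N$ if $k\le d$. If $k>d$, then $\rho_k\le2^N$ by \eqref{Rho}, and (a) applies. It remains to treat $\gamma^2=\rho_k/4^d$.

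Let $\chi$ be a standard Gaussian vector in $\R^{N+1}$, let $\theta=\chi/|\chi|$, and let $p$ be a form of degree $j$. The orthonormal Hermite polynomials satisfy $tH_i=\sqrt{i+1}H_{i+1}+\sqrt iH_{i-1}$, so that $\mathbb E[\chi_1^2p(\chi)^2]\le4(j+1)\mathbb E[p(\chi)^2]$. Since $|\chi|$ is independent of $\theta$ and $\mathbb E|\chi|^{2j+2}=(N+1+2j)\mathbb E|\chi|^{2j}$, we get
\begin{equation*}
\mathbb E[\theta_1^2p(\theta)^2]\le\frac{4(j+1)}{N+1+j}\mathbb E[p(\theta)^2].
\end{equation*}
We apply this for $j=k,\dots,k+d-1$, where the product of the factors is $4^d/\rho_k$. By rotational invariance,
\begin{equation}\label{Sphere}
\mathbb E\big[\hat w(\theta)\big(\gamma^2(e^T\theta)^{2d}-1\big)\big]\le0
\end{equation}
for all unit vectors $e$ and all SOS forms $\hat w$ of degree $2k$.

By Tchakaloff's theorem \cite{Bayer}, the expectations of all polynomials in $\theta$ of degree at most $2k+2d$ are reproduced by a finite cubature rule with positive coefficients and with nodes in any prescribed set of full measure. We choose nodes $\theta^1,\dots,\theta^J$ with non-zero first entry. As we only integrate even polynomials, we may take this entry positive and write $\theta^i=(1,\xi^i)/|(1,\xi^i)|$. The rule is exact for squares of forms of degree $d$, so the vectors $z(\xi^i)$ span $\R^\ell$. Set $\vartheta_i=|(1,\xi^i)|^d$.

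Given weights, let $\hat w_i$ be the homogenization of $\bar w_i$ to degree $2k$. We apply \eqref{Sphere} to $\vartheta_i^2\hat w_i$ and $e=\theta^i$, sum over $i$, and use the cubature rule. This yields a node $\theta^j$ with
\begin{equation*}
\sum_i\hat w_i(\theta^j)\,\vartheta_i^2\big(\gamma^2\langle\theta^i,\theta^j\rangle^{2d}-1\big)\le0.
\end{equation*}
Up to a positive factor, this is \eqref{Witness} for $\varphi(\xi)=\langle\theta^j,(1,\xi)\rangle^d$.
\end{proof}

Under the hypotheses of Theorem~\ref{ThmLower}, consider the infimal factor of a class of weights in the worst case over all data. By Corollary~\ref{CorDegree}(a) and Theorem~\ref{ThmLower}(a),(b), it is exactly $\sqrt{1+\ell}$ for constant weights. It is exactly $\sqrt2$ both for SOS weights of unrestricted degree and for arbitrary weights. In the setting of case (c), $\rho_k$ has the optimal order if $N$ or $d$ is fixed, and it is asymptotically exact if $Nk/d\to0$.

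\begin{rmk}
The outer ellipsoids of \cite{Bisoffi,MA2} contain all $A$ with $\sum_iw_i(d_id_i^T-\epsilon_i^2I)\preceq0$ for some constants $w_i\ge0$, where $d_i=\tilde y_i-A\tilde z_i$. Since $d_id_i^T\preceq|d_i|^2I$, they contain all $A$ with $\sum_iw_i\delta_i(A)\le0$. Therefore, the lower bound $\sqrt{1+\ell}$ applies to their successor sets, regardless of the size criterion that is optimized.
\end{rmk}

\section{Examples}

The following two examples can be checked by hand.

\subsection{Example 1}

Let $z=(x,x^2,u)$, $\PP=[-1,1]^2$, and $s=\gamma^2u^2-x^2$. Three samples at $(x,u)=(1,0)$, $(-1,0)$, and $(0,1)$ have successor $0$ and noise bound $3/4$. With
\begin{equation*}
Az=a_1\tfrac{x^2+x}{2}+a_2\tfrac{x^2-x}{2}+a_3u,
\end{equation*}
we have $\delta_i=a_i^2-9/16$. The system $x(t+1)=\frac34(x(t)+u(t))$ explains the data and has the equilibrium $(1,1/3)$, so no sound test can certify $\gamma<3$.

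For constant weights, $w_1$ or $w_2$ is at most half of the total weight. Then $a=(1,0,0)$ or $a=(0,-1,0)$ satisfies the cumulated inequality. This gives an equilibrium at $(1,0)$ or $(-1,0)$, where $s=-1$. Hence, constant weights certify no finite $\gamma$ with any storage function.

In contrast, let $w_{1,2}=2(2\pm x)^2$ and $w_3=4+x^2$, with sum $5(4+x^2)$. By the Cauchy--Schwarz inequality, every $y\in\cR^w(x,u)$ with $(x,u)\in\PP$ satisfies
\begin{equation*}
y^2\le\tfrac{45}{64}x^2\Big(1+\tfrac{x^6}{(4-x^2)^2}\Big)+\tfrac{45}{16}u^2\le\tfrac{25}{32}x^2+\tfrac{45}{16}u^2.
\end{equation*}
Thus, $\lambda=\frac{32}{7}x^2$ certifies $\gamma=\sqrt{90/7}\approx3.59$.

\subsection{Example 2}

Consider a cubic system with two states, one input, and all $\ell=20$ monomials. Corollary~\ref{CorDegree}(b) and Theorem~\ref{ThmLower}(a),(b) give the following rounded bounds on the worst-case factor, for any number of samples.
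\begin{center}
\begin{tabular}{l|ccccc}
degree $2k$ & 0 & 2 & 4 & 10 & $\infty$\\\hline
upper bound & 4.58 & 3.12 & 2.57 & 1.99 & 1.41\\
lower bound & 4.58 & 2.45 & 1.73 & 1.41 & 1.41
\end{tabular}
\end{center}

\section{Conclusions}

For full-rank data with Euclidean noise bounds, the samples of a polynomial system can be cumulated into one inequality at a cost that does not depend on the data. In the worst case, constant weights cost the factor $\sqrt{1+\ell}$ in the noise level, while SOS weights of explicit degree approach the optimal factor $\sqrt2$. The same weights serve every supply rate and every common storage function. The exact factor for intermediate degrees remains open, as do an efficient computation of the weights and a corresponding guarantee for storage functions that depend on the unknown coefficients.

\end{document}
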